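# On One Hierarchy for Diameter-Clustering and the Supplier Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given customers and suppliers in a metric space, we ask for one hierarchical clustering of the customers that is close to optimal, for every number of clusters, under two objectives at once: the maximum cluster diameter and the maximum cluster radius around a supplier. The setting is offline and deterministic, running time is unrestricted, and only the clusters, not their suppliers, must be nested.

When every customer is also a supplier, each objective alone is known to admit ratio exactly $3+2\sqrt2\approx5.83$, while the best ratio known for both together was 8. We prove that the best common ratio is exactly $4+2\sqrt2\approx6.83$, and that the upper bound holds for arbitrary supplier sets. When every customer is a supplier, we also determine all achievable pairs of ratios. Finally, we show that no ratio below 8 is possible if one hierarchy must serve two different supplier sets.

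## 1 Introduction

A hierarchical clustering describes a data set at all granularities at once, and the same hierarchy is often put to several uses. A company may group its customers in order to study them, in which case the members of a group should resemble one another. It may use the same groups for distribution, in which case each group should lie near one depot. The first use calls for clusters of small diameter, and the second for clusters of small radius around a supplier. Das and Kenyon-Mathieu [7] studied a hierarchical problem of each kind. In this paper we determine how well a single hierarchy can do under both objectives.

An *instance* consists of a set $P$ of $n$ customers and a finite nonempty set $S$ of suppliers in a metric space. It is a *center instance* if $P\subseteq S$. This is the $k$-center setting in which centers may be taken from an ambient space. For a cluster $C\subseteq P$, let
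$$\operatorname{diam}(C)=\max_{x,y\in C}d(x,y),\qquad \operatorname{rad}(C)=\min_{z\in S}\max_{x\in C}d(x,z).$$
The diameter or radius of a partition is the maximum over its clusters. Let $\mathrm{OPT}^D_k$ and $\mathrm{OPT}^R_k$ be the smallest diameter and the smallest radius of a partition of $P$ into at most $k$ clusters. Thus $\mathrm{OPT}^R_k$ is the optimum of the $k$-supplier problem.

**Definition 1.** *A hierarchy is a sequence $H_1,\dots,H_n$ of partitions of $P$ such that $H_k$ has at most $k$ clusters and $H_{k+1}$ refines $H_k$. It is $(a,b)$-competitive if, for every $k$,*
$$\operatorname{diam}(H_k)\le a\,\mathrm{OPT}^D_k\qquad\text{and}\qquad \operatorname{rad}(H_k)\le b\,\mathrm{OPT}^R_k .$$

Requiring exactly $k$ clusters would change nothing, since splitting a cluster increases neither cost. As in the hierarchical lower bound of [7], the input is known in advance and computation is unrestricted. Unlike the online supplier model of [7], the definition does not require the sets of open suppliers to be nested. Our lower bounds remain valid under that requirement, but our upper bounds do not address it.

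Constant ratios were first obtained by the *farthest algorithm* of Dasgupta and Long [8] and the *tree-doubling algorithm* of Charikar, Chekuri, Feder and Motwani [5]. Das and Kenyon-Mathieu [7] related the two algorithms and proved that no algorithm has diameter ratio below 2. They also observed that the same two algorithms serve the radius objective as well. Arutyunova and Röglin [3] later found the best ratio for each objective separately, and Bock [4] independently obtained the upper bound for the radius. The known results are as follows.

**Theorem 1.** *On center instances, the farthest algorithm is $(8,8)$-competitive ([8]; see also [3]). If only the diameter is considered, or only the radius on center instances, then the best possible ratio is exactly $3+2\sqrt2$ [3].*

The improvement from 8 to $3+2\sqrt2$ gives up the property observed in [7], because it builds a different hierarchy for each objective. To our knowledge, no ratio below 8 was known for both objectives together. Simultaneous guarantees have been studied for a fixed number of clusters, for example in [1, 2].

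Is this loss necessary? Our first result shows that it is, and describes it exactly.

**Theorem 2. (Trade-off)** *Let $a,b\ge1$. Every center instance has an $(a,b)$-competitive hierarchy if and only if there are $p,q\in(0,1)$ such that*
$$1+\frac1{1-p}\le ap,\qquad \frac{2}{1-p}\le bq, \tag{D}$$
$$1+\frac1{1-q}\le ap,\qquad 1+\frac1{1-q}\le bq. \tag{R}$$

We call such a pair $(a,b)$ *achievable*. Except very near the two single-objective optima, the condition has a closed form that is symmetric in $a$ and $b$.

**Corollary 1.** *Every achievable pair satisfies $ab\ge8(3+2\sqrt2)$. If $a,b\ge5.87$, then $(a,b)$ is achievable if and only if*
$$\big(\sqrt{a-1}-1\big)\big(\sqrt{b-1}-1\big)\ge2 .$$

In particular, an algorithm with the optimal ratio $3+2\sqrt2$ for either objective cannot beat the farthest algorithm's guarantee of 8 for the other. If the two objectives are treated equally, however, both ratios can be brought well below 8, and no assumption on the suppliers is needed.

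**Theorem 3. (Common ratio)** *Let $\rho=4+2\sqrt2$. Every instance, with an arbitrary supplier set, has a $(\rho,\rho)$-competitive hierarchy. For every $\rho'<\rho$, some center instance has no $(\rho',\rho')$-competitive hierarchy.*

How much depends on the supplier set? If the suppliers are exactly the customers, the common ratio drops to that of the diameter alone. If there are two supplier sets, it rises to 8.

**Theorem 4. (Supplier sets)**

*(i) Every instance with $S=P$ has a $(3+2\sqrt2,\,3+2\sqrt2)$-competitive hierarchy. Here, as throughout, the supplier of a cluster need not belong to the cluster.*

*(ii) For every $b<8$ there are a customer set $P$ and supplier sets $S_1,S_2\supseteq P$ in one metric space such that no hierarchy of $P$ has radius ratio at most $b$ for both $S_1$ and $S_2$.*

The common ratio in (i) is optimal by Theorem 1. The farthest algorithm uses only the distances between customers, so it attains 8 for all $S\supseteq P$ at once. By (ii), no deterministic algorithm that uses only these distances does better, whatever its running time.

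Our upper bounds use the nesting step of Lin, Nagarajan, Rajaraman and Williamson [9], as sharpened in [3, 4]. The new ingredient is to interleave optimal solutions of the two objectives, with scales chosen from the top down. Our lower bounds follow the plan of [3]: build a metric from partitions with rapidly growing blocks, and extract a numerical sequence from any hierarchy. We add a second kind of block, a short counting argument based on large girth, and a slow variation in the relative lengths of the two kinds. This variation forces a hierarchy to switch between the objectives.

## 2 Review of the nesting step

A partition has *reach* $e$ if each of its clusters is within distance $e$ of some customer, called its *anchor*. The anchor need not lie in the cluster. Let $r_0=\max_{x\in P}d(x,S)$. Then $r_0=\mathrm{OPT}^R_n\le\mathrm{OPT}^R_k$ for all $k$, and $r_0=0$ exactly for center instances.

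Let $\mathcal C$ be a partition with anchors and let $\mathcal G$ be any partition of $P$. To *merge $\mathcal C$ along $\mathcal G$*, unite those clusters of $\mathcal C$ whose anchors lie in the same cluster of $\mathcal G$. The result has at most $|\mathcal G|$ clusters.

**Lemma 1.** *Let $\mathcal C$ have reach $e$, and let $\mathcal C'$ be obtained by merging $\mathcal C$ along $\mathcal G$.*

*(a) If $\operatorname{diam}(\mathcal G)\le g$, then $\mathcal C'$ has reach $e+g$, diameter at most $2e+g$, and radius at most $e+g+r_0$.*

*(b) If $\operatorname{rad}(\mathcal G)\le g/2$, then $\mathcal C'$ has reach $e+g$, diameter at most $2e+g$, and radius at most $e+g/2$.*

*Proof.* In both cases, the anchors of the clusters being united are within distance $g$ of one another. This bounds the diameter, and any one of these anchors can serve as the new anchor. For the radius, use in (a) the supplier nearest to the new anchor, and in (b) the supplier of the cluster of $\mathcal G$. □

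Fix $a$ and $b$. We call a state $(m,e)$ *attainable* if there are partitions $H_m,\dots,H_n$ that satisfy the requirements of Definition 1 for $m\le k\le n$, with $H_m$ of reach $e$. The singletons show that $(n,0)$ is attainable. Attainability is preserved when $e$ increases, or when $m$ increases up to $n$.

To pass from an attainable state $(m,e)$ to a state $(m',e')$ with $e'\ge e$, we merge $H_m$ along a partition with $m'$ clusters. We then use the result as $H_k$ for all $m'\le k<m$. It suffices to check that the result has reach $e'$ and satisfies the two cost bounds for every $k<m$.

Let $N_D(x)$ be the least $k$ with $\mathrm{OPT}^D_k\le x$. Let $N_R(x)$ be the least $k$ with $\mathrm{OPT}^R_k\le x$, or $\infty$ if there is none.

## 3 Proof of the Trade-off Theorem: the Upper Bound

Let $p,q$ satisfy (D) and (R). For a *scale* $E>0$, define
$$N(E)=\min\{N_D(pE),\,N_R(qE/2)\}.$$
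If $N(E)=N_D(pE)$, we say that $E$ has *type D*. Its *guide* is then a partition into $N(E)$ clusters of diameter at most $pE$, and its *predecessor* is $E'=(1-p)E$. Otherwise $E$ has *type R*. Its guide is a partition into $N(E)$ clusters of radius at most $qE/2$, and its predecessor is $E'=(1-q)E$.

The algorithm starts from a scale with $N(E)=1$ and takes predecessors until $N(E)=n$. It then visits these scales in increasing order, beginning with the singletons and merging along each guide. Since each guide is the smaller of two optimal solutions, it gives a lower bound for both objectives:
$$k<N(E')\quad\Longrightarrow\quad \mathrm{OPT}^D_k>pE'\ \text{ and }\ \mathrm{OPT}^R_k>qE'/2. \tag{1}$$

**Lemma 2.** *In a center instance, $(N(E),E)$ is attainable for every $E>0$.*

*Proof.* If $E$ is less than the smallest distance between customers, then $N(E)=n$ and the claim holds. Taking a predecessor multiplies the scale by at most $\max\{1-p,1-q\}<1$. We may therefore assume by induction that $(N(E'),E')$ is attainable.

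Merge along the guide of $E$, and apply Lemma 1 with $e=E'$ and $g=E-E'$. The result has reach $E$. If $E$ has type D, then by (D) its diameter and radius are at most
$$E'+E=\Big(1+\frac1{1-p}\Big)E'\le a\,pE'\qquad\text{and}\qquad E=\frac{E'}{1-p}\le b\,\frac{qE'}2 . \tag{2}$$
If $E$ has type R, then by (R) they are at most
$$E'+E=\Big(1+\frac1{1-q}\Big)E'\le a\,pE'\qquad\text{and}\qquad \frac{E'+E}2\le b\,\frac{qE'}2 . \tag{3}$$
By (1), both cost bounds hold for every $k<N(E')$. □

Taking $E$ so large that $N(E)=1$ gives an $(a,b)$-competitive hierarchy.

## 4 Proof of the Trade-off Theorem: the Lower Bound

### 4.1 The Instance

The *incidence graph* of a family of partitions of $P$ has one vertex for each point and one for each block of each partition. A block is adjacent to the points it contains. The next lemma is the standard argument that free products of finite cyclic groups are residually finite.

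**Lemma 3.** *For any integers $\nu_1,\dots,\nu_t\ge2$ and $g\ge1$, there are a finite set $P$ and $t$ partitions of $P$ such that all blocks of the $i$th partition have size $\nu_i$, and the incidence graph has no cycle with at most $2g$ edges.*

*Proof.* Let $W$ be the set of words $(i_1,c_1)\cdots(i_m,c_m)$ with $0\le m\le g$, $1\le i_l\le t$, $1\le c_l<\nu_{i_l}$ and $i_l\ne i_{l+1}$. Define a permutation $\pi_i$ of $W$ as follows. For each word $w$ of length less than $g$ that does not begin with index $i$, it cyclically permutes
$$w,\ (i,1)w,\ \dots,\ (i,\nu_i-1)w .$$
It fixes all other words. These cycles are disjoint, so $\pi_i$ has order $\nu_i$.

Let $P$ be the group generated by $\pi_1,\dots,\pi_t$, and let the $i$th partition consist of the left cosets of $\langle\pi_i\rangle$. A cycle with $2m\le2g$ edges would give a relation $\pi_{i_1}^{c_1}\cdots\pi_{i_m}^{c_m}=\mathrm{id}$ in which $(i_1,c_1)\cdots(i_m,c_m)$ is a nonempty word of $W$. But this product maps the empty word to that word, a contradiction. □

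The instance has positive parameters $D_1,\dots,D_L$, $R_1,\dots,R_L$ and $\Lambda$. Set
$$\delta=\tfrac12\min_j\min\{D_j,R_j\},\qquad h=\lceil2\Lambda/\delta\rceil,\qquad n_0=2L,\qquad n_j=2L\,n_{j-1}^{\,h}.$$
By Lemma 3, choose a set $P$ with two partitions into blocks of size $n_j$ for each *level* $j=1,\dots,L$, such that the incidence graph $\Gamma$ has no cycle with at most $4h$ edges.

The blocks of the first partition of level $j$ have *type D* and length $\ell(B)=D_j$. Those of the second have *type R* and length $\ell(B)=R_j$. Give every edge at a block $B$ the length $\ell(B)/2$, and let $d$ be the shortest-path metric on the vertices of $\Gamma$. The graph is connected, because the $\pi_i$ generate $P$.

The customers are the points of $P$. The suppliers are the points of $P$ and the blocks of type R. With $k_j=|P|/n_j$, the two partitions of level $j$ give
$$\mathrm{OPT}^D_{k_j}\le D_j,\qquad \mathrm{OPT}^R_{k_j}\le R_j/2. \tag{4}$$

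### 4.2 A Chain of Blocks

**Lemma 4.** *Let $H$ be a hierarchy with $\operatorname{diam}(H_{k_L})\le\Lambda$. There are blocks $B_1,\dots,B_s$ of levels $m_1<\dots<m_s=L$ with the following property. Put $m_0=0$, $e_0=0$ and $e_i=\ell(B_1)+\dots+\ell(B_i)$. For each $1\le i\le s$, with $j=m_{i-1}+1$, some cluster $C$ of $H_{k_j}$ satisfies*

*(a) $\operatorname{diam}(C)\ge e_{i-1}+e_i$, and*

*(b) $\max_{x\in C}d(z,x)\ge e_i$ for every vertex $z\ne B_i$ of $\Gamma$.*

*Proof.* In each cluster $Q$ of $H_{k_L}$ choose a root $o\in Q$. The vertices at most $h$ edges from $o$ induce a tree, which we root at $o$. This tree contains every vertex within distance $2\Lambda$ of $o$, and hence all of $Q$. Between two such vertices, both a shortest path and the tree path have at most $2h$ edges. Since $\Gamma$ has no cycle with at most $4h$ edges, the two paths coincide. So these distances can be measured in the tree.

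Every cluster $C$ of $H_{k_j}$ lies in one cluster $Q$, and we view it in the tree of $Q$. Call $x\in C$ *$j$-good* if there is $y\in C$ with $d(o,y)\ge d(o,x)$ such that the lowest common ancestor of $x$ and $y$ is a block of level at least $j$. Otherwise call $x$ *$j$-bad*.

Consider the subtree formed by the paths from $o$ to the $j$-bad points of $C$. In this subtree, a block of level at least $j$ has only one child. Otherwise it would be the lowest common ancestor of two $j$-bad points, and the one nearer to $o$ would be $j$-good. Every other vertex has at most $n_{j-1}$ children. The subtree has depth at most $h$, so it has fewer than $2n_{j-1}^h$ vertices.

Summing over the clusters of $H_{k_j}$, fewer than $2n_{j-1}^hk_j=|P|/L$ points are $j$-bad. Hence some point $x$ is $j$-good for every $j=1,\dots,L$.

Follow the path from $x$ to its root $o$. Let $B_i$ be the first block on this path whose level exceeds $m_{i-1}$, and let $m_i$ be its level. Since $x$ is $L$-good, this process ends with $m_s=L$. The blocks $B_1,\dots,B_s$ occur on the path in this order, and the path uses two edges at each. Therefore
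$$d(x,B_i)\ge e_{i-1}+\ell(B_i)/2,$$
and every later vertex of the path is at distance at least $e_i$ from $x$. In particular, $e_i\le d(x,o)\le\Lambda$.

Let $j=m_{i-1}+1$, and let $C$ be the cluster of $H_{k_j}$ containing $x$. Take $y\in C$ witnessing that $x$ is $j$-good, and let $B$ be the lowest common ancestor of $x$ and $y$. Then $B$ is $B_i$ or a later block of the path, and $d(y,B)\ge d(x,B)$. Thus
$$d(x,y)\ge2d(x,B)\ge e_{i-1}+e_i,$$
which proves (a).

If $B\ne B_i$, then $d(x,y)\ge2e_i$, and (b) follows from the triangle inequality. Suppose that $B=B_i$, and let $z\ne B_i$. We may assume $d(z,x)<e_i$, so that $d(z,o)\le2\Lambda$. The vertex $B_i$ separates $x$ from $y$ in the tree. Hence the tree path from $z$ to one of them passes through $B_i$, and its length is at least $\ell(B_i)/2+d(x,B_i)\ge e_i$. □

### 4.3 The Choice of Lengths

Assume that every center instance has an $(a,b)$-competitive hierarchy. Fix $\theta\in(1,2]$, and put
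$$a'=\theta^5a,\qquad b'=\theta^5b,\qquad M=32\max\{a,b\},$$
so that $a',b'\le M$.

Let $F_D$ be the set of $(p,q)\in(0,1)\times(0,\infty)$ satisfying (D) with $a',b'$ in place of $a,b$. Let $F_R$ be the set of $(p,q)\in(0,\infty)\times(0,1)$ satisfying (R) with $a',b'$. Both sets are convex, since each inequality bounds a convex function by a linear one. Call $q/p$ the *slope* of $(p,q)$. In $F_D$ we have $p<1$ and $q>2/b'$, and in $F_R$ we have $q<1$ and $p>2/a'$. Hence
$$\text{slopes in }F_D\text{ exceed }2/M,\qquad\text{slopes in }F_R\text{ are below }M/2. \tag{5}$$
Our goal is to show that $F_D$ and $F_R$ intersect.

Choose positive integers $J,K,T$ with
$$J\ge1+\log_\theta(aM),\qquad \theta^K>2aM,\qquad M^{2J(K+1)/T}\le\theta .$$
The last condition implies $T\ge2J(K+1)$. Use the instance of Section 4.1 with
$$L=2T+1,\qquad D_j=\theta^j,\qquad R_j=\tau_jD_j,\qquad \tau_j=M^{\,1-2|j-T-1|/T},\qquad \Lambda=aD_L .$$
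Thus $\tau_j$ rises from $\tau_1=1/M$ to $\tau_{T+1}=M$ and falls back to $\tau_L=1/M$. It changes slowly:
$$|j-j'|\le J(K+1)\quad\Longrightarrow\quad\tau_j\le\theta\,\tau_{j'}. \tag{6}$$
In particular, $D_{j+1}\le\theta^2D_j$ and $R_{j+1}\le\theta^2R_j$.

Take an $(a,b)$-competitive hierarchy. By (4), Lemma 4 applies to it. The radius of a cluster is at least half its diameter, and a block of type D is not a supplier. So for $j=m_{i-1}+1$, Lemma 4 and (4) give
$$e_{i-1}+e_i\le\min\{aD_j,\,bR_j\},\qquad\text{and}\qquad 2e_i\le bR_j\ \text{ if }B_i\text{ has type D}. \tag{7}$$
Since $D_{m_i}/M\le\ell(B_i)\le e_i\le aD_j$, we obtain
$$m_i-m_{i-1}\le J. \tag{8}$$

For $1\le i\le s$, define
$$v_i=(p_i,q_i)=\big(D_{m_i}/e_i,\ R_{m_i}/e_i\big).$$
This point has slope $\tau_{m_i}$, and $p_i\le M$. The *type* of the index $i$ is the type of $B_i$. Put $u_i=\ell(B_i)/e_i$, which equals $p_i$ for type D and $q_i$ for type R.

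For $i\ge2$ we have $u_i<1$ and $e_i/e_{i-1}=1/(1-u_i)$. Dividing (7) by $e_{i-1}$ therefore gives
$$1+\frac1{1-u_i}\le\theta^2\min\{ap_{i-1},\,bq_{i-1}\},\qquad\text{and}\qquad\frac2{1-u_i}\le\theta^2bq_{i-1}\ \text{ for type D}. \tag{9}$$
In particular, $p_i\ge2/(\theta^2a)\ge1/(2a)$ for all $i<s$.

### 4.4 Switching Between the Objectives

Call an index $i\in\{2,\dots,s-1\}$ *steady* if $p_i\ge p_{i-1}/\theta$. We have $1/(2a)\le p_i\le M$ for $i<s$, and $\theta^K>2aM$. Hence any $K$ consecutive indices in $\{2,\dots,s-1\}$ include a steady one. Below, inequalities between points are coordinatewise.

**Lemma 5.** *Let $i$ be a steady index of type $X\in\{D,R\}$. Then $F_X$ contains every point $v$ with $v_{i-1}/\theta^3\le v\le v_i$. In particular, $v_i\in F_X$.*

*Proof.* The left sides of (9) do not increase when $u_i$ is replaced by the corresponding coordinate of $v$. The right sides do not decrease when $v_{i-1}$ is replaced by $\theta^3v$. The resulting inequalities are those defining $F_X$. For the last statement, steadiness, (6) and (8) give $v_i\ge v_{i-1}/\theta^2$. □

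**Lemma 6.** *There are steady indices $i_1<i_2<i_3$ of types R, D, R.*

*Proof.* Let $i_0$ be the first index with $m_{i_0}>T$. By (8) and $T\ge2J(K+1)$, we have $i_0>2(K+1)$ and $s-i_0>2K+1$. So the three ranges
$$\{2,\dots,K+1\},\qquad\{i_0,\dots,i_0+K-1\},\qquad\{s-K,\dots,s-1\}$$
are disjoint and occur in this order. Choose a steady index from each, and call these $i_1,i_2,i_3$.

By (8), their levels are within $J(K+1)$ of $1$, $T+1$ and $L$, respectively. By (6), the slopes of $v_{i_1}$ and $v_{i_3}$ are at most $2/M$, and the slope of $v_{i_2}$ is at least $M/2$. Lemma 5 and (5) now determine the types. □

**Lemma 7.** *Let $i<i'$ be steady indices, of types $X$ and $Y$, with no steady index between them. Then $v_i\in F_X$, and $\lambda v_i\in F_Y$ for some $\lambda\in(0,1)$.*

*Proof.* The first statement is in Lemma 5. The indices strictly between $i$ and $i'$ are not steady, so $i'-i\le K$ and $p_{i'-1}\le p_i$. Let
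$$\lambda=\frac{p_{i'-1}}{\theta^2p_i}<1 .$$
The first coordinate of $\lambda v_i$ is $p_{i'-1}/\theta^2$, which is at most $p_{i'}/\theta$ because $i'$ is steady. By (6) and (8), the slope of $\lambda v_i$ is within a factor $\theta$ of the slopes of $v_{i'-1}$ and $v_{i'}$. Hence $v_{i'-1}/\theta^3\le\lambda v_i\le v_{i'}$, and Lemma 5 applies to $i'$. □

By Lemma 6, the type of the steady indices changes at least once from R to D and at least once from D to R. Lemma 7 then gives points $v,w$ and numbers $\lambda,\mu\in(0,1)$ with
$$v\in F_R,\quad\lambda v\in F_D,\qquad w\in F_D,\quad\mu w\in F_R .$$
Let $t=(1-\mu)/(1-\lambda\mu)\in(0,1)$. Then $1-t=(1-t\lambda)\mu$, and so
$$t\,(\lambda v)+(1-t)\,w=(t\lambda)\,v+(1-t\lambda)\,(\mu w).$$
By convexity, the left side lies in $F_D$ and the right side lies in $F_R$. Thus the two sets intersect.

For every $\theta\in(1,2]$, we have found a solution of (D) and (R) with $\theta^5a,\theta^5b$ in place of $a,b$. Since $a',b'\le M$, all these solutions lie in the compact square $[1/M,\,1-1/M]^2$. A limit point as $\theta\to1$ satisfies (D) and (R) for $a,b$. This proves the Trade-off theorem. □

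### 4.5 Proof of Corollary 1

Multiply the second inequality of (D) by the first of (R). This gives
$$ab\ge\frac{2}{p(1-p)}\Big(\frac2q+\frac1{1-q}\Big)\ge8\,(\sqrt2+1)^2=8(3+2\sqrt2),$$
where we used $p(1-p)\le1/4$ and the Cauchy–Schwarz inequality.

Put $\alpha=\sqrt{a-1}$ and $\beta=\sqrt{b-1}$. The same two inequalities give
$$1=p+(1-p)\ge\frac1a+\frac1{a(1-q)}+\frac2{bq}\ge\frac1a+\Big(\frac1{\sqrt a}+\sqrt{\frac2b}\Big)^2 .$$
Hence $\sqrt{2/b}\le(\alpha-1)/\sqrt a$, that is,
$$b\ge\frac{2(\alpha^2+1)}{(\alpha-1)^2}=1+\Big(\frac{\alpha+1}{\alpha-1}\Big)^2 .$$
This says that $(\alpha-1)(\beta-1)\ge2$.

Conversely, suppose that $a,b\ge5.87$ and $(\alpha-1)(\beta-1)\ge2$. The product is less than 2 at $a=b=5.87$. By decreasing $a$ and $b$ we may therefore assume that it equals 2, with $a,b\ge5.87$ still. Take
$$p=\frac{\alpha+1}{\alpha^2+1},\qquad q=\frac{\alpha-1}{\alpha}.$$
The two inequalities used above then hold with equality. The other two reduce to $\alpha^2(\alpha-2)\ge1$ and $\beta^2(\beta-2)\ge1$. These hold because $\alpha^2,\beta^2\ge4.87$ and $\alpha,\beta>2.206$. □

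## 5 Proof of the Common Ratio Theorem

We have $\rho^2=8(3+2\sqrt2)$, so the lower bound follows from Corollary 1.

For the upper bound, take $a=b=\rho$, $p=1/2$ and $q=2-\sqrt2$. Then $ap=2+\sqrt2$ and $bq=4$. The left sides of (D) are 3 and 4, and both left sides of (R) are $2+\sqrt2$. So (D) and (R) hold, which settles center instances.

Now let $r_0>0$, and scale the metric so that $r_0=1$. Lemma 1(a) adds one unit to the radius. We pay for it by keeping the reach one unit below the scale. This unit can be saved at small scales, where any radius up to $\rho>6.828$ is acceptable because $\mathrm{OPT}^R_k\ge1$.

**Lemma 8.** *For $0<g\le4.4$, the state $(N_D(g),\,21g/16)$ is attainable.*

*Proof.* For small $g$ we have $N_D(g)=n$. Otherwise let $g'=5g/21$, and assume by induction that $(N_D(g'),\,5g/16)$ is attainable. Merge along a partition into $N_D(g)$ clusters of diameter at most $g$.

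By Lemma 1(a), the result has reach $21g/16$. Its diameter is at most $13g/8=6.825\,g'$, which is less than $\rho\,\mathrm{OPT}^D_k$ for every $k<N_D(g')$. Its radius is at most $21g/16+1\le6.775<\rho$. □

**Lemma 9.** *With $N(E)$ as in Section 3, the state $(N(E),\,E-1)$ is attainable for every $E\ge4.4$.*

*Proof.* Let $E'$ be the predecessor of $E$. We use induction on the number of predecessors needed to fall below $4.4$.

*Case 1: $E'\ge4.4$.* Start from $(N(E'),E'-1)$ and merge along the guide of $E$. By Lemma 1, the result has reach $E-1$ and diameter at most $E'+E$. Its radius is at most $E$ for type D, and at most $(E'+E)/2$ for type R. So (1), (2) and (3) apply as before.

*Case 2: $E'<4.4$ and $E$ has type D.* Here $N(E)=N_D(E/2)$ and $E/2=E'<4.4$. Lemma 8 gives reach $21E/32$, which is at most $E-1$.

*Case 3: $E'<4.4$ and $E$ has type R.* Here $E=(1+\sqrt2)E'<11$. By Lemma 8, the state $(N_D(0.14E),\,0.18375E)$ is attainable. Merge along the guide of $E$, and apply Lemma 1(b) with $g=qE<0.586E$. We obtain the following bounds.

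- The reach is at most $0.77E\le E-1$.
- The diameter is at most $0.9535E<\rho\cdot0.14E$, which is less than $\rho\,\mathrm{OPT}^D_k$ for every $k<N_D(0.14E)$.
- The radius is at most $0.477E<\rho$. □

Taking $E$ so large that $N(E)=1$ proves the Common ratio theorem.

## 6 Proof of the Supplier Sets Theorem

### 6.1 Suppliers Equal to Customers

If $S=P$, a partition has reach $e$ exactly when its radius is at most $e$. The reach in Lemma 1(b) therefore improves to $e+g/2$. Let $a=b=3+2\sqrt2$, and repeat the induction of Lemma 2 with
$$N(E)=\min\big\{N_D\big((2-\sqrt2)E\big),\ N_R\big((\sqrt2-1)E\big)\big\}.$$
The predecessor is now $E'=(\sqrt2-1)E$ for type D, and $E'=(2-\sqrt2)E$ for type R.

In both cases, merging a partition of reach $E'$ along the guide gives reach and radius at most $E\le(1+\sqrt2)E'$. The diameter is at most $E'+E$ for type D and at most $2E$ for type R. Each of these bounds equals $(2+\sqrt2)E'$.

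For $k<N(E')$ we have $\mathrm{OPT}^D_k>(2-\sqrt2)E'$ and $\mathrm{OPT}^R_k>(\sqrt2-1)E'$. The two ratios are therefore at most
$$\frac{2+\sqrt2}{2-\sqrt2}=\frac{1+\sqrt2}{\sqrt2-1}=3+2\sqrt2 .$$
This proves (i). □

### 6.2 Two Supplier Sets

We may assume $1\le b<8$. Choose $\theta>1$ with $\theta b<8$, and use the metric of Section 4.1 with $D_j=R_j=\theta^j$ and $\Lambda=b\theta^L$. Let $S_1$ consist of $P$ and the blocks of type D. Let $S_2$ consist of $P$ and the blocks of type R. For either set, the optimal radius with $k_j$ clusters is at most $\theta^j/2$.

Suppose that a hierarchy has radius ratio at most $b$ for both sets. Then $\operatorname{diam}(H_{k_L})\le\Lambda$, so Lemma 4 applies. Each block $B_i$ is missing from one of the two supplier sets. Part (b) of the lemma thus gives
$$2e_i\le b\,\theta^{\,m_{i-1}+1}\qquad\text{for all }i. \tag{10}$$

What remains is the usual lower bound of 4 for online bidding (see [6]), which we include for completeness. Since $e_i\ge\theta^{m_i}$, (10) implies $m_i-m_{i-1}\le1+\log_\theta b$. Hence $s\to\infty$ as $L\to\infty$. Put $p_i=\theta^{m_i}/e_i\le1$. For $i\ge2$, dividing (10) by $e_{i-1}$ gives
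$$\max\{2,\,8p_i\}\le\frac2{1-p_i}\le\theta b\,p_{i-1}.$$
Consequently $2/(\theta b)\le p_{s-1}\le(\theta b/8)^{s-2}$, which is false for large $L$. This proves (ii). □

## 7 Conclusions and open questions

The farthest and tree-doubling algorithms produce one hierarchy for both diameter and radius. We have shown that, with unrestricted computation, the best ratio compatible with this property is $4+2\sqrt2$. For center instances we have also found every achievable pair of ratios. On such instances, a deterministic algorithm can bring the radius ratio below 8 only by looking at the suppliers.

For arbitrary supplier sets we have determined the best common ratio, but not the whole trade-off. Does the trade-off agree with Theorem 2 away from the point $a=b$? Our hierarchies are deterministic, and the best common ratio in expectation for a random hierarchy remains open. Finally, our lower bounds use very large graphs of high girth. It would be interesting to know how far the two objectives conflict in Euclidean space.

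## References

1. S. Alamdari and D. Shmoys. A bicriteria approximation algorithm for the $k$-center and $k$-median problems. In *Workshop on Approximation and Online Algorithms (WAOA)*, 2017.
2. A. Arutyunova, J. Eube, H. Röglin, M. Schmidt, S. Sturm and J. Wargalla. Approximately Pareto-optimal solutions for bi-objective $k$-clustering. In *Advances in Neural Information Processing Systems (NeurIPS)*, 2024.
3. A. Arutyunova and H. Röglin. The price of hierarchical clustering. *Algorithmica*, 87(10):1420–1452, 2025. arXiv:2205.01417.
4. F. Bock. Hierarchy cost of hierarchical clusterings. *Journal of Combinatorial Optimization*, 2022.
5. M. Charikar, C. Chekuri, T. Feder and R. Motwani. Incremental clustering and dynamic information retrieval. *SIAM Journal on Computing*, 33(6):1417–1440, 2004.
6. M. Chrobak, C. Kenyon, J. Noga and N. E. Young. Incremental medians via online bidding. *Algorithmica*, 50(4):455–478, 2008.
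7. A. Das and C. Kenyon-Mathieu. On hierarchical diameter-clustering and the supplier problem. *Theory of Computing Systems*, 45(3):497–511, 2009.
8. S. Dasgupta and P. M. Long. Performance guarantees for hierarchical clustering. *Journal of Computer and System Sciences*, 70(4):555–569, 2005.
9. G. Lin, C. Nagarajan, R. Rajaraman and D. P. Williamson. A general approach for incremental approximation and hierarchical clustering. *SIAM Journal on Computing*, 39(8):3633–3669, 2010.
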